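# The Exact Probability of Inferring the Conditional Mean under Partial Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morvai and Weiss estimated $E(X_{n+1}\mid X_0,\dots,X_n)$ consistently along stopping times for square integrable stationary series whose conditional expectation given the infinite past is almost surely continuous. We consider square integrable ergodic series for which the continuity points have probability at least $p$, where $0<p<1$. The largest probability of consistency that any scheme can guarantee on this class is exactly $p$, and their estimator attains it. We also find the exact trade-off between the probability of inconsistency and that of a large limiting error. The same construction shows that no rule is consistent both for all almost surely continuous series and for all countably valued ones, although each class has a consistent rule of its own.

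*Keywords:* nonparametric estimation, stationary processes, stopping times, minimax lower bounds.

*MSC:* 62G05, 60G25, 60G10.

## Introduction and Statement of Results

Let $\{X_n\}$ be a stationary real-valued time series whose law is unknown, and write $X_m^n=(X_m,\dots,X_n)$. Cover (1975) asked, for binary series, whether $E(X_{n+1}\mid X_0^n)$ can be estimated from $X_0^n$ with an error tending to zero almost surely. Bailey (1976) and Ryabko (1988) showed that it cannot; see also Györfi, Morvai and Yakowitz (1998). Morvai (2003) obtained a positive answer for binary series by estimating only along stopping times.

Morvai and Weiss (2005a) gave two such rules for square integrable real-valued series. The first is consistent if the conditional expectation given the infinite past is almost surely continuous. The second needs no continuity, but it requires advance knowledge that the series takes countably many values. They also exhibited a Markov chain on which the first rule fails with positive probability. For related estimators see Morvai and Weiss (2004, 2021), and for a survey see Morvai and Weiss (2007).

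Their counterexample concerns one particular rule. The impossibility theorem of Morvai and Weiss (2005b) concerns rules which eventually estimate at every time on Markov chains. In this paper the stopping times may be arbitrarily sparse. We determine what can be guaranteed when continuity fails on a set of positive probability, and we show that the advance knowledge used by the second rule is necessary.

We take all series to be two-sided. Let $\mathbb R^{*-}$ be the space of sequences $x=(\dots,x_{-1},x_0)$ with the product topology, which is the topology of the metric $d^*$ of Morvai and Weiss (2005a). Put $Z_t=(\dots,X_{t-1},X_t)$, let $\mu$ be the law of $Z_0$, and let $e(Z_0)=E(X_1\mid Z_0)$.

**Definition.** For $0\le p\le1$, the class $\mathcal C_p$ consists of the stationary and ergodic series with $EX_0^2<\infty$ that have the following property. There are a version of $e$ and Borel sets $G\subseteq B\subseteq\mathbb R^{*-}$, with $\mu(B)=1$ and $\mu(G)\ge p$, such that the restriction of $e$ to $B$ is continuous at every point of $G$.

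The case $p=1$ is almost sure continuity. It matters that $e$ is restricted to $B$ rather than to $G$: by Lusin's theorem the latter condition would be vacuous for $p<1$. Throughout, $q=1-p$.

A *scheme* decides at each time $t$ whether to give an estimate. The decision and the estimate are Borel functions of $X_0^t$ and of an auxiliary random variable $\zeta$ independent of the series. Let $\tau_1<\tau_2<\dots$ be the chosen times and $h_1,h_2,\dots$ the estimates. We require only that a scheme almost surely give infinitely many estimates for each series in $\mathcal C_1$. Its *limiting error* is

$$
L=\limsup_{n\to\infty}\left|h_n-E(X_{\tau_n+1}\mid X_0^{\tau_n})\right| .
$$

Here the conditional expectation means $E(X_{t+1}\mid X_0^t)$ evaluated at $t=\tau_n$. We put $L=\infty$ if only finitely many estimates are given.

We recall the first rule of Morvai and Weiss (2005a). Let $[x]^k$ be the interval $[i2^{-k},(i+1)2^{-k})$ containing $x$, applied coordinatewise to blocks, and let $f_k$ select a point from each such interval. Put $\lambda_0=0$ and

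$$
\lambda_n=\lambda_{n-1}+\min\{t>0:[X_t^{\lambda_{n-1}+t}]^n=[X_0^{\lambda_{n-1}}]^n\},
\qquad
m_n=\frac1n\sum_{j=0}^{n-1}f_j([X_{\lambda_j+1}]^j). \tag{1}
$$

**Theorem.** *Let $0\le p\le 1$ and $\epsilon>0$.*

**(A)** *For every series in $\mathcal C_p$, the scheme (1) satisfies $P(L>0)\le q$.*

**(B)** *If $0<p'<p$, there is a randomized scheme, depending on $p$, $p'$ and $\epsilon$, such that for every series in $\mathcal C_p$,*

$$
L\le\epsilon\ \text{ almost surely}\qquad\text{and}\qquad P(L>0)\le q/p'.
$$

**(C)** *Let $q$ be rational and $0<a\le q$. For every scheme there is a bounded series in $\mathcal C_p$ such that*

$$
P(L>\epsilon)\ge a\qquad\text{or}\qquad P(L>0)\ge a+\frac{q-a}{\max(p,q)} .
$$

*The series can be required to be of either of the following kinds:*

- *(I) a series with values in a countable compact set;*
- *(II) a one-dependent Markov chain on an interval, whose transition density with respect to the uniform distribution lies between $1/2$ and $3/2$.*

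Part (A) is a local form of the theorem of Morvai and Weiss and follows quickly from their work. The main result is (C). Parts (A) and (B) show that it is sharp.

**Corollary 1.** *Let $0<p<1$. Then*

$$
\min_{\text{schemes}}\ \sup_{\mathcal C_p}P(L>0)=q,
$$

*and the scheme (1) attains the minimum. Moreover, let $\epsilon>0$ and $0\le\alpha\le q$. Over the schemes satisfying $\sup_{\mathcal C_p}P(L>\epsilon)\le\alpha$,*

$$
\inf\ \sup_{\mathcal C_p}P(L>0)=\alpha+\frac{q-\alpha}{\max(p,q)}. \tag{2}
$$

**Corollary 2.** *For every scheme there is a stationary and ergodic series with values in a countable compact set for which $L>0$ almost surely. Hence no rule is consistent both on $\mathcal C_1$ and on all bounded, countably valued, stationary and ergodic series.*

**Remarks.**

The scheme (1) is deterministic and does not depend on $p$. Thus a single rule is optimal for all $p$ at once, even against randomized rules which know $p$.

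By (B), if $p>0$ then any prescribed accuracy can be guaranteed with probability one. Formula (2) with $\alpha=0$ gives the cost: the best guaranteed probability of consistency drops from $p$ to $\max(0,(2p-1)/p)$, whatever the value of $\epsilon$. In particular, if $0<p\le1/2$, a scheme with $L\le\epsilon$ almost surely throughout $\mathcal C_p$ is inconsistent with probability arbitrarily close to one on some members of the class.

The counterexample of Morvai and Weiss is both countably valued and Markov. In (C) either property can be kept, but not both. Indeed, consider the scheme which estimates at time $t\ge1$ if $X_t=X_0$, or if the value $X_0$ has so far occurred fewer than $\sqrt t$ times. Its estimate is the average of the observed successors of that value. It gives infinitely many estimates on every sequence. On a bounded ergodic Markov chain with countably many states it eventually estimates only at returns to $X_0$, so it is consistent by the ergodic theorem.

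Several ideas in the proofs have earlier sources. The scheme in (B) is modelled on the test for memory words, and the selection of frequent accepted words, described in Section 6 of Morvai and Weiss (2007). Building a counterexample in stages goes back to Bailey and Ryabko, and hiding random values in small cells is a familiar device for lower bounds, cf. Devroye (1982).

The additional difficulty in (C) is that a scheme may move away from the places where it has erred. By (B), it can even avoid all but finitely many errors exceeding a given size. We therefore let the size of the errors and the set of discontinuities be decided only in the limit. The bookkeeping is borrowed from the priority method of recursion theory, cf. Friedberg (1957).

## Proofs

For $\ell\ge1$, the *cylinder of depth $\ell$* containing $x\in\mathbb R^{*-}$ is

$$
C_\ell(x)=\{y:[y_{-\ell+1}^0]^\ell=[x_{-\ell+1}^0]^\ell\}.
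$$

The cylinders form a nested sequence of countable partitions generating the Borel sets. Every neighbourhood of $x$ contains $C_\ell(x)$ for large $\ell$.

If $\mu(C)>0$, let $R(C)$ be the smallest closed interval containing $e(x)$ for $\mu$-almost every $x\in C$, and let $\omega(C)\in[0,\infty]$ be its length. The decreasing limit $\omega(x)=\lim_\ell\omega(C_\ell(x))$ is defined almost everywhere, and it vanishes almost everywhere on $G$. Thus for a series in $\mathcal C_p$,

$$
\mu(\omega>0)\le q. \tag{3}
$$

Let $C$ have depth $\ell\le t$. Almost surely on $\{Z_t\in C\}$ we have $\mu(C)>0$ and

$$
e(Z_t),\quad E(X_{t+1}\mid X_0^t),\quad E(X_{t+1}\mid[X_0^t]^\ell)\ \in R(C). \tag{4}
$$

For the first variable this follows from the definition. The other two are conditional expectations of $e(Z_t)$ with respect to $\sigma$-fields containing the event $\{Z_t\in C\}$. There are only countably many pairs $(t,C)$, so (4) also holds at random times and for random cylinders.

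### Proof of the Theorem

**Step 1.** *We prove (A).*

We use two results of Morvai and Weiss (2005a), valid for all square integrable stationary series. The first part of their Theorem states that

$$
m_n-E(X_{\lambda_n+1}\mid[X_0^{\lambda_n}]^n)\to0\quad\text{almost surely}.
$$

Step 1 of their proof states that $Z_{\lambda_n}$ has law $\mu$.

Put $\omega_n=\omega(C_n(Z_{\lambda_n}))$. Since $\lambda_n\ge n$ is a stopping time for the sequence $[X_0^\infty]^n$, the first result and (4) give $L\le\limsup_n\omega_n$. By (1),

$$
C_{n+1}(Z_{\lambda_{n+1}})=C_{n+1}(Z_{\lambda_n})\subseteq C_n(Z_{\lambda_n}),
$$

so $\omega_n$ is nonincreasing. By the second result, $\omega_n$ has the law of $\omega(C_n(Z_0))$. Hence $\lim_n\omega_n$ has the law of $\omega(Z_0)$, and (A) follows from (3).

**Step 2.** *Call a cylinder $C$ flat if $\mu(C)>0$ and $\omega(C)\le\epsilon$. We show that flat cylinders can be recognized from the data.*

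At stage $k$ we use the $4^k$ times $k\le t<k+4^k$. For a cylinder $C$ of depth at most $k$, let $\mu_k(C)$ be the fraction of these times at which $Z_t\in C$. Call $C$ *frequent* if $\mu_k(C)\ge2^{-k/4}$. In that case let $e_k(C)$ be the average of $X_{t+1}$ over those times with $Z_t\in C$. All these quantities are determined by $X_0^{k+4^k}$.

Put

$$
\Gamma_k(C)=4^{-k}\sum_{t=k}^{k+4^k-1}1_C(Z_t)\,(X_{t+1}-e(Z_t)).
$$

The summands are orthogonal, and cylinders of the same depth are disjoint. Therefore the sum of $E\Gamma_k(C)^2$ over all cylinders of depth at most $k$ is at most $k4^{-k}EX_0^2$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely for all large $k$, all these cylinders satisfy $|\Gamma_k(C)|\le2^{-k/2}$. By (4), almost surely for all large $k$,

$$
\operatorname{dist}(e_k(C),R(C))\le2^{-k/4}\quad\text{for every frequent }C. \tag{5}
$$

Say that $C$ *passes* at stage $k$ if it is frequent and

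$$
|e_k(C')-e_k(C'')|\le\epsilon+2^{1-k/4}\quad\text{for all frequent }C',C''\subseteq C.
$$

By the ergodic theorem and (5), a flat cylinder almost surely passes at all large stages. A cylinder of probability zero almost surely never passes.

Finally suppose $\mu(C)>0$ and $\omega(C)>\epsilon$. By martingale convergence, $C$ contains cylinders $C',C''$ of positive probability with

$$
E(X_1\mid Z_0\in C')-E(X_1\mid Z_0\in C'')>\epsilon .
$$

By the ergodic theorem, $C$ then almost surely fails at all large stages.

**Step 3.** *We prove (B).*

Let $A_1,A_2,\dots$ list the nonempty finite families of cylinders of a common depth. We identify a family with its union. Arrange in a fixed sequence the members of each family, and likewise the children of each cylinder, that is, its subcylinders of the next depth.

The randomization consists of independent variables $\rho,\zeta_0,\zeta_1,\dots$, where $\rho$ is uniform on $(p',p)$ and each $\zeta_i$ is uniform on $(0,1)$. To *draw with $\zeta_i$* from probabilities $\pi_1,\pi_2,\dots$ means to take the first $n$ with $\pi_1+\dots+\pi_n>\zeta_i$.

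At stage $k$ the scheme does the following, with $\tau_0=0$.

1. It takes the first of $A_1,\dots,A_k$ whose members all pass and whose $\mu_k$-mass exceeds $\rho$.
2. It draws a member of this family with $\zeta_0$, a child of that member with $\zeta_1$, and so on down to depth $k$. Each draw uses probabilities proportional to $\mu_k$. Let $\hat D_k$ be the deepest frequent cylinder in the resulting chain.
3. It lets $\tau_k$ be the first $t>\max(\tau_{k-1},k+4^k)$ with $Z_t\in\hat D_k$, and puts $h_k=e_k(\hat D_k)$.

If no family qualifies, it gives the estimate $0$ at time $\max(\tau_{k-1},k+4^k)+1$. By recurrence, every $\tau_k$ is almost surely finite.

Consider a series in $\mathcal C_p$. By (3), the flat cylinders of a sufficiently large depth have total mass greater than $\rho$. Hence there is a first family $A$ in the list which consists of flat cylinders and has $\mu(A)>\rho$. It depends only on $\mu$ and $\rho$. Almost surely $\rho\ne\mu(A_i)$ for all $i$. So by Step 2 and the ergodic theorem, the scheme selects $A$ at all large stages.

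Let $D_0\supseteq D_1\supseteq\cdots$ be the chain drawn from $A$ with the same $\zeta_i$, but with $\mu$ in place of $\mu_k$. Given $\rho$, it has the law of the chain of cylinders around a point with distribution $\mu(\cdot\mid A)$.

Almost surely no $\zeta_i$ equals a partial sum of the true probabilities in its draw. Also $\mu_k(C)\to\mu(C)$ for every cylinder $C$. By induction on $i$, the cylinder drawn with $\zeta_i$ at stage $k$ equals $D_i$ for all large $k$. Since $D_i$ is eventually frequent, $\hat D_k\subseteq D_i$ for all large $k$.

By (4) and (5), the error at time $\tau_k$ is eventually at most $\omega(\hat D_k)+2^{-k/4}$. Therefore

$$
L\le\lim_i\omega(D_i)\le\epsilon\quad\text{almost surely}.
$$

Moreover, by (3),

$$
P(L>0\mid\rho)\le\mu(\omega>0\mid A)\le q/p'.
$$

This proves (B).

**Step 4.** *We describe the series used in the proof of (C).*

Fix a scheme. It is enough to treat $\epsilon<1/32$. For general $\epsilon$, choose $s>32\epsilon$ and apply that case to the scheme which feeds $sX_t$ to the given scheme and divides its estimates by $s$.

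Write $q=b/K$ with integers $1\le b\le K$. Let $J_t,U_t,V_t$, $t\in\mathbb Z$, be independent of each other and of $\zeta$. Here $J_t$ is uniform on $\{0,\dots,K-1\}$, and $U_t,V_t$ are uniform on $(0,1)$.

Let $w:(0,1)\to[0,1)$ be Borel, and let $\phi$ be a Borel function of $(J_s,w(U_s))_{s\le0}$ with $|\phi|\le1/4$. Write $\phi(t)$ for its value on the sequence ending at time $t$. Define the series $X(w,\phi)$ by

$$
X_t=2J_t+1\{V_t<\tfrac12+\phi(t-1)\}+w(U_t). \tag{6}
$$

It is bounded. As a factor of an i.i.d. sequence, it is stationary and ergodic. Each of the three terms in (6) can be read from $X_t$, so

$$
e(Z_t)=c(w)+\phi(t),\qquad c(w)=K-\tfrac12+Ew(U_0). \tag{7}
$$

We construct $w$ and $\phi$ in rounds $r=1,2,\dots$. Round $r$ uses a number $0<\delta_r\le2^{-r-2}$ and an interval $I_r$, which will be divided into $M_r$ equal subintervals called *cells*.

- For kind (I), $I_r=(2^{-r-1},2^{-r-1}+\delta_r)$ and $w_0=0$. The functions $w'_r$ and $w_r$ agree with $w_{r-1}$ outside $I_r$. On $I_r$ we put $w'_r(u)=u$, while $w_r$ maps the $i$th cell to an interior point $z_i^r$ of that cell, chosen below. The final function $w$ equals $w_r$ on $I_r$ for every $r$, and is zero elsewhere.
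- For kind (II), $I_r=(0,1)$, and all the functions $w_r,w'_r,w$ are the identity.

Call $s$ an *$r$-marker* if $U_s\in I_r$. The *key* $\kappa_t^r$ is the pair $(i,t-s)$, where $s$ is the last $r$-marker not exceeding $t$, and $i$ is the index of the cell containing $U_s$. A function of $J_0,\kappa_0^1,\dots,\kappa_0^r$ will be called *simple of order $r$*.

Consider a series (6) built with $w'_{r+1}$, $w_r$ or $w$. The value of $J_t$, the fact that $t$ is a marker of a given order at most $r$, and the corresponding cell can all be read from $X_t$. This reading uses a finite partition of the line into intervals whose endpoints are not atoms of $X_0$. (For kind (I), read $J_t$ using the endpoints $2i-\frac14$.)

Let $B$ be the set of pasts which avoid these endpoints and contain a marker of each order concerned. For the final function $w$ we include all orders. Then $\mu(B)=1$. A key depends only on the finitely many coordinates back to the last marker, so

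$$
\text{simple functions of the orders concerned are locally constant on }B. \tag{8}
$$

**Step 5.** *We describe the rounds.*

Give the $b$-element subsets of $\{0,\dots,K-1\}$ the distinct *ranks* $1,\dots,\binom Kb$. Add a *top rank* above these, and attach it to $S^0=\{0,\dots,b-1\}$. Thus $S^0$ has two ranks, and each rank determines a set.

Every round will receive a rank. Its *label* is the pair

$$
(\text{its rank},\ \text{the number of earlier rounds of higher rank}).
$$

All rounds of top rank have the same label, which we number $0$. Number the other possible labels $1,2,\dots$.

To label $j$ we attach the amplitude $\eta_j=2^{-j-4}$ and a function $g_j$, initially zero. A round changes only the function belonging to its label. After round $r$, all the $g_j$ will be simple of order $r$, and their sum is denoted by $\phi_r$. Set $\phi_0=0$ and $N_0=0$.

Round $r$ consists of three choices.

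*The rank.* Put

$$
\delta_r=\frac{2^{-r-2}}{N_{r-1}+1},\qquad\theta_r=\delta_r^2 .
$$

By (7) and (8), the series $X(w'_r,\phi_{r-1})$ belongs to $\mathcal C_1$. Hence the scheme almost surely gives infinitely many estimates on it. Let $\nu_r$ be the law of the least $i$ such that $J_{\tau_n}=i$ for infinitely many $n$.

If $\nu_r(S^0)\ge a$, put $S_r=S^0$ and give the round the top rank. Otherwise let $S_r$ be a $b$-element set of greatest $\nu_r$-mass, and give the round the ordinary rank of $S_r$. In this second case

$$
\nu_r(S_r)\ge\beta:=a+\frac{q-a}{\max(p,q)}. \tag{9}
$$

Indeed, if $q\le p$, the $b$ heaviest of the $K-b$ points outside $S^0$ have mass at least $(1-a)q/p=\beta$. If $q>p$, the $K-b$ lightest points of $S^0$ have mass at most $ap/q$. Their complement has $b$ elements and mass at least $1-ap/q=\beta$.

*The time window and the cells.* Choose $T_r>N_{r-1}$ so that the event

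$$
F_r=\{\text{for each }s\le r\text{ there is an }s\text{-marker in }[0,T_r]\}
$$

has probability at least $1-\delta_r$. Choose $n_r$ with $(1-\theta_r)^{n_r}\le\delta_r$. By the definition of $\nu_r$, we can choose $N_r\ge T_r$ so that, on $X(w'_r,\phi_{r-1})$,

$$
P\big(\text{at least }n_r\text{ estimates occur at times }t\in[T_r,N_r]\text{ with }J_t\in S_r\big)\ge\nu_r(S_r)-\delta_r. \tag{10}
$$

Consider the $r$-markers from the last one before time $0$ up to time $N_r$. Let $Q_r$ be the event that their values $U_s$ lie in different cells of $I_r$. These values are almost surely distinct and finite in number, so we can choose $M_r$ with $P(Q_r)\ge1-\delta_r$.

*The perturbation.* Let $j$ be the label of the round. Put $\sigma(t)=-1$ if $g_j(t)>0$, and $\sigma(t)=1$ otherwise. In Step 6 we choose a table $\xi$ assigning to each possible key one of the two numbers $1$ and $-\theta_r/(1-\theta_r)$. Define

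$$
\Delta_r(t)=\eta_j\,\sigma(t)\,1\{J_t\in S_r\}\,\xi(\kappa_t^r), \tag{11}
$$

and replace $g_j$ by $g_j+\Delta_r$. Thus $\phi_r=\phi_{r-1}+\Delta_r$.

Where $\xi=1$, the new value of $|g_j|$ is at most the larger of its old value and $\eta_j$. Elsewhere $|g_j|$ increases by at most $\eta_j\theta_r/(1-\theta_r)$. Since $\sum_r\theta_r/(1-\theta_r)<1$, after every round and for every choice of tables we have

$$
|g_j|\le2\eta_j\ \text{ for all }j,\qquad|\phi_r|\le\sum_j2\eta_j=\tfrac14. \tag{12}
$$

**Step 6.** *Let $j$ be the label of round $r$. Let $H_r$ be the event that the scheme, run on $X(w_r,\phi_r)$, gives an estimate with*

$$
T_r\le\tau_n\le N_r,\qquad|h_n-c(w'_r)-\phi_r(\tau_n)|\ge\eta_j/2 .
$$

*We show that the table, and for kind (I) the points $z_i^r$, can be chosen so that*

$$
E|\Delta_r(0)|\le\delta_r,\qquad P(H_r)\ge\nu_r(S_r)-4\delta_r. \tag{13}
$$

Choose the table and the points at random, independently of everything else. The entries of the table are independent, and each equals $1$ with probability $\theta_r$. They have mean zero and mean absolute value $2\theta_r$. For kind (I), the points $z_i^r$ are independent and uniform on their cells.

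We compare this with an auxiliary experiment. Let $\xi_t$, $t\in\mathbb Z$, be fresh independent copies of a table entry, and put

$$
\phi^*(t)=\phi_{r-1}(t)+\eta_j\sigma(t)1\{J_t\in S_r\}\xi_t,
$$

$$
X_t^*=2J_t+1\{V_t<\tfrac12+\phi^*(t-1)\}+w'_r(U_t).
$$

Given $\zeta$ and the sequences $J$ and $U$, the indicators in the last formula are independent with means $\frac12+\phi_{r-1}(t-1)$. Hence $X^*$ has the law of $X(w'_r,\phi_{r-1})$, and (10) applies to it.

Run the scheme on $X^*$. Call an estimate given at a time $t\ge T_r$ with $J_t\in S_r$ a *trial*. Call a trial a *miss* if it differs from $c(w'_r)+\phi^*(t)$ by at least $\eta_j/2$.

Let $\mathcal G_t$ be generated by $\zeta$, the sequences $J,U,V$, and the $\xi_s$ with $s<t$. This $\sigma$-field determines whether there is a trial at $t$, its estimate, and the outcomes of all earlier trials. The variable $\xi_t$ is independent of $\mathcal G_t$.

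At a trial, the two possible values of $\phi^*(t)$ are at least $\eta_j$ apart, and each has conditional probability at least $\theta_r$. So the conditional probability of a miss is at least $\theta_r$. By successive conditioning, the probability that there are $n_r$ trials with no miss among the first $n_r$ is at most $(1-\theta_r)^{n_r}$. By (10),

$$
P(\text{there is a miss in }[T_r,N_r])\ge\nu_r(S_r)-2\delta_r. \tag{14}
$$

We now compare the two experiments. Condition on $\zeta,J,V$. For kind (II), condition also on $U$. For kind (I), condition also on the set of $r$-markers, on the cell of $U_t$ at each $r$-marker, and on $U_t$ at all other times. This information determines $Q_r$, the keys of orders at most $r$, and the processes $\phi_{r-1}$ and $\sigma$.

On $Q_r$ the keys $\kappa_t^r$, $-1\le t\le N_r$, are distinct. Indeed, two times with the same last marker have different second coordinates, and two times with different last markers have different first coordinates. Thus the entries $\xi(\kappa_t^r)$ have the same conditional joint law as the $\xi_t$.

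For kind (I), on $Q_r$ the values $w_r(U_t)$ at the $r$-markers in $[0,N_r]$ are conditionally uniform on their cells, and independent of each other and of the table. The values $w'_r(U_t)=U_t$ have the same properties in the auxiliary experiment.

It follows that on $Q_r$ the observations and the values of $\phi_r$ on $[0,N_r]$ have the same conditional joint law as their starred counterparts. By (14), the average of $P(H_r)$ over the random choices is at least $\nu_r(S_r)-3\delta_r$.

The average of $E|\Delta_r(0)|$ is at most $2\eta_j\theta_r\le\delta_r^2$. By Markov's inequality, the tables with $E|\Delta_r(0)|>\delta_r$ have probability at most $\delta_r$. Some remaining choice therefore satisfies (13). We fix such a choice, which completes round $r$.

**Step 7.** *We pass to the limit and show that the resulting series belongs to $\mathcal C_p$ and is of the required kind.*

From now on $g_j$ denotes the pointwise upper limit of its successive values. Put $\phi=\sum_jg_j$ and $X=X(w,\phi)$. By (12), the series defining $\phi$ converges uniformly and $|\phi|\le1/4$. By (13), $\sum_r|\Delta_r(0)|<\infty$ almost surely, so $\phi(0)=\sum_r\Delta_r(0)$ almost surely. Consequently

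$$
E|\phi(0)-\phi_r(0)|\le\sum_{s>r}\delta_s\le\frac{2^{-r-2}}{N_r+1}. \tag{15}
$$

The same upper bound holds for $P(w(U_0)\ne w_r(U_0))$. Also $c(w'_r)\to c(w)$.

We claim that exactly one label is used infinitely often. Consider the highest rank that is used infinitely often. Only finitely many rounds have a higher rank, so all sufficiently late rounds of this rank carry the same label $j^*$. For any lower rank, the number of earlier rounds of higher rank tends to infinity. Hence every label of a lower rank is used only finitely often. This proves the claim.

Let $S^*$ be the set attached to the rank of $j^*$. For $j\ne j^*$ the function $g_j$ is simple, so by (8) it is continuous on $B$. By uniform convergence, $\sum_{j\ne j^*}g_j$ is continuous on $B$. By (11), $g_{j^*}$ vanishes on

$$
G=B\cap\{J_0\notin S^*\}.
$$

This set is relatively open in $B$ and has probability $1-b/K=p$. By (7), $X$ belongs to $\mathcal C_p$.

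For kind (I), the values of $w$ are $0$ and finitely many points in each $I_r$. So $X$ takes values in a countable compact set.

For kind (II), every time is a marker of every order, so $\phi(t)$ is a function of $(J_t,U_t)$. By (6), $X$ is a one-dependent Markov chain. Its transition density with respect to the uniform distribution on $(0,2K)$ takes the values $1\pm2\phi$, which lie in $[1/2,3/2]$.

**Step 8.** *We complete the proof of (C).*

At time $t$, the series $X$ and $X(w_r,\phi_r)$ can differ only if $w(U_t)\ne w_r(U_t)$, or if $V_t$ lies between their two thresholds in (6). By (15) and the bound following it,

$$
P\big(X\text{ and }X(w_r,\phi_r)\text{ differ somewhere on }[0,N_r]\big)\le2^{-r-1}. \tag{16}
$$

Let $t\ge T_r$. The event $F_r$ is determined by $X_0^t$, and on $F_r$ so is $\phi_r(t)$. By (7), almost surely on $F_r$,

$$
\big|E(X_{t+1}\mid X_0^t)-c(w)-\phi_r(t)\big|\le E\big(|\phi(t)-\phi_r(t)|\ \big|\ X_0^t\big). \tag{17}
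$$

By (15) and Markov's inequality, the probability that the right side of (17) exceeds $1/r$ for some $0\le t\le N_r$ is at most $r2^{-r-2}$.

Remove this exceptional event, and the one in (16), from $H_r\cap F_r$. By (13), the remaining event $H'_r$ satisfies

$$
P(H'_r)\ge\nu_r(S_r)-5\delta_r-2^{-r-1}-r2^{-r-2}.
$$

Suppose round $r$ has label $j^*$. On $H'_r$ the scheme, run on $X$, gives an estimate at a time at least $T_r$ whose error is at least

$$
\eta_{j^*}/2-1/r-|c(w)-c(w'_r)|.
$$

There are infinitely many such rounds, and $T_r\to\infty$. Fatou's lemma along these rounds gives

$$
P(L\ge\eta_{j^*}/2)\ \ge\ \limsup_{r\text{ of label }j^*}\nu_r(S_r).
$$

If $j^*=0$, the right side is at least $a$, and $\eta_0/2=1/32>\epsilon$. If $j^*\ne0$, the right side is at least $\beta$ by (9). These are the two alternatives in (C). ∎

### Proof of the Corollaries

Let $q'\in(0,q]$ be rational, so that $\mathcal C_{1-q'}\subseteq\mathcal C_p$. Apply (C) with $q'$ in place of $q$ and with $a=q'$. Either alternative gives $P(L>0)\ge q'$. Letting $q'\uparrow q$ and using (A) proves the first assertion of Corollary 1, and also (2) for $\alpha=q$.

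Now let $\alpha<q$, and suppose a scheme satisfies $\sup_{\mathcal C_p}P(L>\epsilon)\le\alpha$. Choose a rational $q'$ and a number $a$ with $\alpha<a\le q'\le q$. The first alternative in (C) is then excluded, so the second holds. Letting $a\downarrow\alpha$ and $q'\uparrow q$ gives the lower bound in (2).

For the upper bound, use the scheme (1) with probability $\alpha/q$, and the scheme of (B) otherwise. On $\mathcal C_p$ this mixture satisfies $P(L>\epsilon)\le\alpha$ and

$$
P(L>0)\le\alpha+\Big(1-\frac{\alpha}{q}\Big)\min\Big(1,\frac q{p'}\Big).
$$

As $p'\uparrow p$, the right side tends to the value in (2).

For Corollary 2, apply (C) for kind (I) with $p=0$ and $a=1$. Either alternative gives $L>0$ almost surely. A rule which is consistent on $\mathcal C_1$ gives infinitely many estimates there, so it is a scheme and this conclusion applies to it. ∎
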